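# Limits to the smoothness of the trajectories of the logarithmic barrier algorithm without constraint qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Afia, Benchakroun, Dussault and El Yassini gave conditions under which a logarithmic barrier trajectory is differentiable at a solution with no Karush-Kuhn-Tucker multiplier. We study how much more smoothness can be expected. Under their conditions, taken in the matrix form that their proof uses, the derivative can have an arbitrarily bad modulus of continuity for $\mathcal C^\infty$ data. For analytic data every semianalytic arc occurs, up to one auxiliary variable. We then consider all differentiable trajectories of nondegenerate barrier minimizers for polynomial programs with $n\ge2$ variables, a linear objective and constraints of total degree at most $\delta$. The worst Hölder exponent of the derivative is $(1+o(1))\,\delta^{-(n-1)}$ as $\delta\to\infty$ with $n$ fixed, and this rate is reached at solutions without multipliers.

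**Keywords.** Logarithmic barrier, degenerate solutions, Puiseux series, lower bounds.

**Mathematics Subject Classification.** 90C30, 90C51, 14P10.

## Introduction

This paper concerns the regularity of a barrier trajectory at its endpoint when the set $\Lambda^*$ of Karush-Kuhn-Tucker multipliers is empty. We construct examples that limit this regularity, and we prove bounds that they match.

We deal with the program

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g_i(x)\le 0,\quad i=1,\dots,m,\tag{1}$$

and its barrier function

$$\phi(r,x)=f(x)-r\sum_{i=1}^m\log(-g_i(x)).\tag{2}$$

Throughout, a *trajectory* is a continuous curve $x(r)$, $0\le r\le\bar r$, such that for $r>0$ the point $x(r)$ is strictly feasible, $\nabla_x\phi(r,x(r))=0$, and $\nabla_x^2\phi(r,x(r))$ is positive definite. We decrease $\bar r$ whenever needed. We write $x^*=x(0)$, $I^*=\{i: g_i(x^*)=0\}$ and $\lambda_i(r)=-r/g_i(x(r))$. The trajectory is called *differentiable* if $x'(0)$ exists.

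### 0.1. Regular solutions

In the classical case, the implicit function theorem transfers the smoothness of the data to the trajectory.

**Theorem 0.1** [5]. *Suppose that the active gradients at $x^*$ are independent, and that strict complementarity and the second order sufficient condition hold. Then a trajectory ends at $x^*$. It is $\mathcal C^{q-1}$ on $[0,\bar r]$ if the data are $\mathcal C^q$, $q\ge2$, and analytic if they are analytic.*

Wright and Orban [12] treat dependent gradients under the Mangasarian-Fromovitz condition, where multipliers still exist.

### 0.2. Degenerate solutions

El Afia, Benchakroun, Dussault and El Yassini allow $\Lambda^*=\emptyset$. Their hypotheses are recalled in Section 2.

**Theorem 0.2** [4, Thm. 2.2]. *At an isolated, linear weak regular point satisfying generalized strict complementarity, a weak second order condition and a technical hypothesis $\mathbf H_7$, the trajectory is differentiable.*

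This gives one derivative, however smooth the data are. The authors leave open whether $\mathbf H_7$ is needed.

For polynomial data, Basu and Mohammad-Nezhad [2, Thm. 12] show that $x(t^N)$ is analytic at $t=0$ for some $N$, and they bound $N$ effectively. For semidefinite programs this exponent is studied in [1], and it enters the convergence order of the method in [10]. Irregular central paths of smooth convex programs are constructed in [7]. We know of no earlier sharp bound for trajectories that are already differentiable. The next example shows that they can be very far from $\mathcal C^2$.

**Example 0.1.** Consider

$$\min x_1\quad\text{s.t.}\quad \tfrac14x_2^4+\tfrac16x_3^6-x_1^4(x_1+x_2+x_2x_3)\le0 .$$

The origin is a strict local solution and $\Lambda^*=\emptyset$. Along the trajectory, $x_2^3=x_1^4(1+x_3)$ and $x_3^5=x_1^4x_2$, and

$$x_1\sim5r,\qquad x_2\sim(5r)^{4/3},\qquad x_3\sim(5r)^{16/15}.$$

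The trajectory is differentiable, but the Hölder exponent of $x'$ is $1/15$. This is the smallest case of Theorem 2.1(iv). □

We call a trajectory *admissible* if it satisfies the hypotheses of Theorem 0.2 in the matrix form of Definition 2.1. For polynomial data, the *total degree* is $\sum_i\deg g_i$. All the examples below have a linear objective and $\Lambda^*=\emptyset$.

- For $\mathcal C^\infty$ data, the derivatives of admissible trajectories obey no common modulus of continuity.
- For analytic data, every semianalytic arc is an admissible trajectory. For total degree at most $\delta$, where $\delta\ge4n+24$, the Hölder exponent $\alpha$ of the derivative of an admissible trajectory can satisfy $1/\alpha\ge(\delta/4-6)^{n-1}$. Both constructions need one more variable if some active gradient must be nonzero, as is assumed in [4].
- For a linear objective, $n\ge3$ and even $\delta\ge2n$, the worst exponent among all differentiable trajectories satisfies
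$$(\delta-1)(\delta-3)\cdots(\delta-2n+3)\ \le\ 1/\alpha\ \le\ (\delta-2)(\delta-1)^{n-2}.$$
- The matrix condition through which $\mathbf H_7$ is used cannot be dropped.

Section 1 contains the upper bounds, and Section 2 the constructions and the main theorem. Two technical proofs are postponed to Appendix A1, and an example is worked out in Appendix A2.

## 1. Preliminary results

Put $P=\prod_i(-g_i)$. Along a trajectory,

$$P\,\nabla f=r\,\nabla P.\tag{3}$$

The first assertion below is standard; compare [2].

**Theorem 1.1.** *Let the data be analytic and $I^*\ne\emptyset$. Then $x(r)$ is a convergent power series in $r^{1/N}$ for some integer $N\ge1$, and $f(x(r))-f(x^*)\sim\theta r$ for some $\theta>0$. If the trajectory is differentiable, then $x'(0)\neq0$ and $\nabla f(x^*)\ne0$.*

*Proof.* The pairs $(r,x)$ for which $r>0$ and $x$ is a nondegenerate stationary point of $\phi(r,\cdot)$ form a semianalytic set of dimension one. Near $(0,x^*)$ it is a finite union of disjoint half-branches, each with a Puiseux parametrization [3]. The graph of the trajectory is one of them.

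The series $P(x(r))$ has an order $\theta>0$. By (3),

$$\frac{d}{dr}f(x(r))=r\frac{d}{dr}\log P(x(r))\longrightarrow\theta .$$

In the differentiable case this gives $\nabla f(x^*)^Tx'(0)=\theta$. □

**Definition 1.1.** The *ramification index* $N$ is the least integer allowed in Theorem 1.1. For a differentiable trajectory, the *Hölder exponent* $\alpha$ is the largest number in $]0,1]$ such that $x'$ is $\alpha$-Hölder on $[0,\bar r]$.

Since $x'$ is then a power series in $r^{1/N}$, we have $1/\alpha\le N$.

We bound $N$ through the degree of a polar curve, as Gwoździewicz [8] and Kollár [9] do for Łojasiewicz exponents.

**Theorem 1.2.** *Let the data be polynomials, with total degree at most $\delta$. Suppose that $n\ge2$, $I^*\ne\emptyset$ and $D=\delta+\deg f-2\ge2$.*

1. *If $f$ is linear, then $N\le D^{n-1}$.*
2. *If the trajectory is differentiable, then $1/\alpha\le N\le(D-1)D^{n-2}$.*

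*Proof.* In both cases $\nabla f(x^*)\ne0$, say $\partial_1f(x^*)\neq0$. The $n-1$ polynomials

$$F_j=\partial_1f\,\partial_jP-\partial_jf\,\partial_1P,\qquad 2\le j\le n,$$

have degree at most $D$. Let $\rho=P\,\partial_1f/\partial_1P$, so that $\rho(x(r))=r$.

Fix a small $r_0>0$. In a complex neighborhood of $x(r_0)$, the equations $F_j=0$ say that (3) holds with $r=\rho(x)$. The Hessian of $\phi$ is nonsingular, so their solutions are the points $x(r)$ with $r$ complex and close to $r_0$. Hence the trajectory lies on a one-dimensional irreducible component $\Gamma$ of $\{F_2=\dots=F_n=0\}$. By Bézout's inequality [6, Ex. 12.3.1], its degree $\Delta$ is at most $D^{n-1}$.

The holomorphic map $\xi(t)=x(t^N)$ takes values in $\Gamma$ and is injective near $0$. Indeed, applying $\rho$ to $\xi(t)=\xi(t')$ gives $t'=\zeta t$ with $\zeta^N=1$. For $\zeta\neq1$, the minimality of $N$ shows that $\xi(\zeta t)-\xi(t)$ is not identically zero, so it has no small nonzero root. Thus $\xi$ parametrizes a branch of $\Gamma$.

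(1) We have $f(\xi(t))-f(x^*)\sim\theta t^N$. So a hyperplane not containing $\Gamma$ meets it with multiplicity at least $N$, and $N\le\Delta$.

(2) Since $x'(0)\ne0$, the order of $\xi(t)-x^*$ is $N$. The multiplicity $\mu$ of $\Gamma$ at $x^*$ is therefore at least $N$. If $\Gamma$ is a line, then $N=1$.

Otherwise, the cone over $\Gamma$ with vertex $x^*$ is an irreducible surface of degree at most $\Delta-\mu$ [11, Thm. 5.11]. Some $F_j$ does not vanish on this cone, because $\Gamma$ is a component of their zero set. Bézout's inequality gives $\Delta\le D(\Delta-\mu)$. Hence $\mu\le\Delta(D-1)/D\le(D-1)D^{n-2}$. □

## 2. Smoothness of the primal trajectories $x(r)$

We keep the notation of [4]. Let $K\subseteq I^*$ index a basis of the span of the active gradients at $x^*$. Split it into $K^d$, where $\lambda_i(r)\to\infty$, and $K^c=K\setminus K^d$.

Orthonormalize, in this order, the gradients at $x(r)$ indexed by $K^d$, $K^c$ and $I^*\setminus K$. Complete the result to an orthogonal matrix $Q(r)=(Q_1\ Q_2\ Q_3\ Q_4)$, where some blocks may be empty. With $L=f+\sum\lambda_ig_i$, put

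$$G_{ab}(r)=Q_a^T\,\nabla_x^2L\,Q_b,\qquad U(r)=Q_3^T\big(\lambda_i\nabla g_i\big)_{i\in I^*\setminus K}.$$

**Definition 2.1.** A trajectory of a program with $\mathcal C^2$ data is *admissible* if the following hold as $r\to0$.

- $\mathbf A_1$: $x^*$ is a strict local solution and is isolated among the Fritz John points.
- $\mathbf A_2$: for $i\in I^*$, $\lambda_i$ has a limit in $]0,+\infty]$ and $r\lambda_i'/\lambda_i$ has a finite limit.
- $\mathbf A_3$: let $E$ be the set of $i\in I^*\setminus K$ with $\lambda_i\nabla g_i$ unbounded. There is a partition $(K^d_i)_{i\in E}$ of $K^d$ such that each $\lambda_i\nabla g_i+\sum_{j\in K_i^d}\lambda_j\nabla g_j$ converges. For the other $i\in I^*\setminus K$, $\lambda_i\nabla g_i$ converges.
- $\mathbf A_4$: the gradients indexed by $I^*$ are independent for $r>0$, and $Q$ converges. The matrix $rG_{33}$ has a finite limit $G^*_{33}$, all other $rG_{ab}$ tend to $0$, and each $G_{4b}$ has a finite limit $G^*_{4b}$.
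- $\mathbf A_5$: $U$ has a finite limit $U^*$, and $G_{33}^*+U^*U^{*T}$ and $G^*_{44}$ are positive definite.

**Remark 2.1.** For $\mathcal C^2$ data, $\mathbf A_1$–$\mathbf A_3$ imply the hypotheses $\mathbf H_1$–$\mathbf H_5$ and the linear weak regularity of [4]. Conditions $\mathbf A_4$ and $\mathbf A_5$ contain the conclusions of Lemmas 2.12 and 2.13 of [4]. It is through these lemmas that $\mathbf H_7$ and the weak second order condition enter the analysis at $r=0$, and it is in this form that they are verified in Appendix A2 of [4].

We do not impose the printed hypothesis $\mathbf H_6$, that $\nabla_x^2L$ be positive definite on $\ker\nabla g_K(x^*)^T$. It already fails in the example of that appendix, where $G_{33}$ is negative definite. The next lemma shows that this is unavoidable for analytic data.

**Lemma 2.1.** *Let the data be analytic and $\Lambda^*=\emptyset$. A differentiable trajectory satisfying $\mathbf A_4$ violates $\mathbf H_6$.*

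*Proof.* The quantity $a_i=r\nabla g_i^Tx'/g_i$ tends to the order of $g_i(x(r))$. This order is $0$ for $i\notin I^*$ and at least $1$ for $i\in I^*$. It exceeds $1$ for some $i$, since otherwise $\lambda(r)$ would converge to an element of $\Lambda^*$.

Differentiating $\nabla_x\phi=0$ and multiplying by $rx'^T$ gives

$$r\,x'^T\nabla_x^2L\,x'=\sum_i(a_i-a_i^2),$$

whose limit is negative. By $\mathbf A_4$ this limit is $w^TG_{33}^*w$, where $w=Q_3(0)^Tx'(0)$. The vector $d=Q_3(0)w$ lies in $\ker\nabla g_K(x^*)^T$, and $r\,d^T\nabla^2_xL\,d$ has the same negative limit. □

In all the constructions the objective is the variable $s$, and $e$ denotes its gradient. Pairs of constraints $0\le z\le h$ are borrowed from the examples of [4].

### 2.1. Trajectories for smooth data

Let $\gamma$ be $\mathcal C^1$ on $[0,1]$ and $\mathcal C^\infty$ on $]0,1]$, with $\gamma(0)=0$ and $\gamma'(0)=1$.

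Choose a function $\varepsilon$, positive on $]0,1[$ and zero elsewhere, such that $\varepsilon$, $\varepsilon\gamma$ and $\varepsilon\gamma^2$ are $\mathcal C^\infty$ on $\mathbb R$. For instance, take $\varepsilon=\sum_lc_l\pi_l$, where $(\pi_l)$ is a smooth partition of unity of $]0,1[$ with compact supports. Here $c_l>0$ is so small that $\|c_l\pi_l\gamma^i\|_{\mathcal C^l}\le2^{-l}$ for $i=0,1,2$. All three functions are flat at $0$.

Let $\eta\ge0$ be a convex $\mathcal C^\infty$ function vanishing exactly on $]-\infty,0]$. For $y\in\mathbb R^2$ put

$$\psi(s,y)=\eta(|y|^2-9s^2)+\varepsilon(s)(y_1-\gamma(s))^2,$$

$$h_1=sy_1,\qquad h_2=s^2y_2,\qquad h_3=s(2s^2-y_1y_2)-\psi,$$

and consider

$$\min s\quad\text{s.t.}\quad -z_i\le0,\quad z_i-h_i(s,y)\le0,\qquad i=1,2,3.\tag{4}$$

**Lemma 2.2.** *For small $r$, the barrier function of (4) has the unique global minimizer*

$$s=16r,\qquad y_1=\gamma(s),\qquad y_2=s^2/\gamma(s),\qquad z_i=h_i/2.$$

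*These points form an admissible trajectory, and $\Lambda^*=\emptyset$.*

*Proof.* *The solution.* Feasible points have all $h_i\ge0$. If $s<0$, then $y_1\le0\le y_2$, which gives $h_3<0$. If $s=0$, then $h_3=-\eta(|y|^2)$, so $y=0$ and $z=0$. The origin is thus the only solution. All constraint gradients there lie in the $z$-space, so $\Lambda^*=\emptyset$.

At a Fritz John point with $s>0$, the two constraints containing $z_i$ have the same multiplier $\mu_i$. These multipliers satisfy

$$(\mu_1,\mu_2,\mu_3)\ne0,\qquad\mu_ih_i=0,\qquad\textstyle\sum_i\mu_i\nabla_yh_i=0.$$

This forces $\mu_3>0$, hence $h_3=0$. Taking the scalar product with $y$ gives $y^T\nabla_yh_3=0$. But $y\ge0$ and $\psi$ is convex in $y$, so for small $s$

$$-y^T\nabla_yh_3\ \ge\ sy_1y_2+\psi(s,y)-\psi(s,0)=2s^3-\varepsilon\gamma^2>0 .$$

This contradiction proves $\mathbf A_1$.

*The trajectory.* On the strictly feasible set, let $b=y_1y_2/s^2-1>-1$ and $w_i=z_i/h_i$. Then

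$$\phi=s-16r\log s-2r\log\!\big(1-b^2-(1+b)s^{-3}\psi\big)-r\sum_i\log\big(w_i(1-w_i)\big).$$

The minimum requires $s=16r$, $b=0$, $\psi=0$ and $w_i=1/2$, which gives the stated point. Near it, $\psi=\varepsilon(s)(y_1-\gamma(s))^2$. So the Hessian is positive definite in the coordinates $(s,\,y_1-\gamma(s),\,b,\,w)$.

*The limits.* Both constraints containing $z_i$ have the multiplier $\lambda_i=2r/h_i$, where $(h_1,h_2,h_3)=(s\gamma,\,s^4/\gamma,\,s^3)$. Since $s\gamma'/\gamma\to1$, condition $\mathbf A_2$ holds.

Near the trajectory each $h_i$ is a homogeneous polynomial up to a flat term, and $(s,y)/s\to(1,1,1)$. Hence $r^2\nabla^2h_i/h_i$ converges. The vectors $s\nabla h_i/h_i$ converge to

$$(1,1,0),\qquad(2,0,1),\qquad(5,-1,-1),$$

which are independent.

Let $K=K^d$ consist of the constraints $-z_i\le0$. The sums in $\mathbf A_3$ are $-2r\nabla h_i/h_i$, and they converge. The block $Q_3$ spans the $(s,y)$-space and converges, and $U^*$ exists and is invertible. The only nonzero block of $G$ is $G_{33}$, and $rG_{33}$ converges. This proves $\mathbf A_4$.

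Finally, $rG_{33}+\frac12UU^T$ is $r$ times the Hessian of $s-2r\sum\log h_i$ at a minimizer, written in the basis $Q_3$. It is positive semidefinite, so $G^*_{33}+U^*U^{*T}\succeq\frac12U^*U^{*T}\succ0$. The block $Q_4$ is empty, and $\mathbf A_5$ follows. □

### 2.2. Trajectories for analytic and polynomial data

Let $\nu=n-1$, and let $h(s,y)$ be analytic near the origin of $\mathbb R\times\mathbb R^\nu$. We use two programs:

$$\min s\quad\text{s.t.}\quad -h(s,y)\le0,\tag{5}$$

$$\min s\quad\text{s.t.}\quad -z\le0,\quad z-h(s,y)\le0.\tag{6}$$

In (5) we shall have $K=\emptyset$. Program (6) has one more variable and meets the convention $K\ne\emptyset$ of [4].

Consider the following properties, in a neighborhood of the origin.

- **(a)** $h(0)=0$, and $h<0$ at every other point with $s\le0$.
- **(b)** No point with $s>0$ satisfies both $h=0$ and $\nabla_yh=0$.

A Fritz John point of either program satisfies $h=0$ and $\nabla_yh=0$. Hence (a) and (b) imply $\mathbf A_1$ at the origin. If also $\nabla h(0)=0$, then $\Lambda^*=\emptyset$.

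#### 2.2.1. *A second order model along an arc*

Let $\gamma(s)\in\mathbb R^\nu$ be a vector of convergent real Puiseux series with $\gamma(0)=0$. The third property prescribes $h$ along the arc $y=\gamma(s)$.

- **(c)** At each point $(s,\gamma(s))$ with $s>0$ small, $h$ agrees up to second order with
$$p(s)\big(1-|y-\gamma(s)|^2/s\big).$$
Here $p(s)=s^\theta a(s)$, with $\theta>1$, $a$ analytic and $a(0)>0$.

**Lemma 2.3.** *Assume (a), (b), (c) and $s|\gamma'(s)|^2\to0$. Each of (5) and (6) has $\Lambda^*=\emptyset$ and a trajectory on which $y=\gamma(s)$, with $s$ analytic in $r$ and $s'(0)>0$. This trajectory satisfies $\mathbf A_1$–$\mathbf A_5$, except possibly for the convergence of*

$$G_{43}=(2/\theta+o(1))\,\gamma'(s).$$

*In particular, it is admissible if $\gamma(s)=O(s)$.*

*Proof.* Let $J=(-\gamma'\ \ I_\nu)$. On the arc,

$$h=p,\qquad\nabla h=p'e,\qquad\nabla^2h=p''ee^T-(2p/s)J^TJ.$$

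Letting $s\to0$ gives $\nabla h(0)=0$. So $\Lambda^*=\emptyset$, and $\mathbf A_1$ holds.

Let $m\in\{1,2\}$ be the number of constraints, and take $z=h/2$ in (6). A point of the arc is stationary for $\phi$ when

$$r=\frac{p}{mp'}=\frac{s}{m(\theta+sa'/a)} .$$

This relation has an analytic inverse with $s'(0)=m\theta$. Every multiplier equals $1/p'(s)$, which gives $\mathbf A_2$. Moreover,

$$\nabla^2L=-\frac{p''}{p'}\,ee^T+\frac{2p}{sp'}\,J^TJ,\tag{7}$$

with an additional zero row and column for $z$ in (6).

For (5), $\nabla^2\phi=\nabla^2L+ee^T/r$ and $rp''/p'\to1-1/\theta$. Since $e^T$ and the rows of $J$ are independent, $\nabla^2\phi$ is positive definite. For (6), the substitution $z=hw$ turns $\phi$ into $s-2r\log h-r\log(w(1-w))$, and the same conclusion follows.

In (5), $\lambda\nabla g=-e$. In (6), take $K=K^d=\{1\}$; then $E=\{2\}$ and $\lambda_1\nabla g_1+\lambda_2\nabla g_2=-e$. This proves $\mathbf A_3$.

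In both cases $Q_3=-e$, $Q_4$ is the standard basis of the $y$-space, and $U=1$. Formula (7) gives the stated $G_{43}$, together with

$$rG_{33}\to-\frac{\theta-1}{m\theta}>-1,\qquad G_{44}\to\frac2\theta I_\nu,\qquad rG_{43}\to0 .$$

The blocks involving $z$ vanish. This proves the remaining assertions. □

#### 2.2.2. *Realization of the model*

The next two lemmas are proved in Appendix A1.

**Lemma 2.4.** *For every $\gamma$ as above, some analytic $h$ satisfies (a), (b) and (c). If $\gamma$ is algebraic, $h$ can be taken to be a polynomial.*

**Lemma 2.5.** *Let $k\ge\max(3,\nu)$ be odd, and let $\gamma_j(s)=s^{1+k^{-j}}$ for $1\le j\le\nu$. Some polynomial $h$ of degree at most $4k+16$ satisfies (a), (b) and (c), with $p(s)=s^\theta$. Moreover, $y_j=\gamma_j(s)(1+o(1))$ on the whole set $\{h\ge0\}$ as $s\to0^+$.*

#### 2.2.3. *Reaching the Bézout bound*

The classical source of large exponents is a chain of equations $u_j^k=u_{j-1}$, combined into one real polynomial by summing squares [9, Example 1]. Lemma 2.5 starts from that chain. Squaring doubles the degree, however, and so loses a factor exponential in $n$.

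To avoid this loss, we obtain each equation of the chain as the stationarity condition of one term of $h$. The terms have strictly decreasing orders of magnitude, so the later ones do not disturb the earlier equations.

Let $\kappa\ge3$ and $k_1,\dots,k_\nu$ be odd positive integers. Let $M_j$ be a nonconstant monomial in $s,y_1,\dots,y_{j-1}$ with coefficient $1$, and put

$$h=s^\kappa+\sum_{j=1}^\nu\Big(y_jM_j-\frac{y_j^{k_j+1}}{k_j+1}\Big).\tag{8}$$

Define $\beta_j$ recursively by $M_j(s,s^{\beta_1},\dots,s^{\beta_{j-1}})=s^{k_j\beta_j}$, and let $\tau_j=(k_j+1)\beta_j$.

**Lemma 2.6.** *Suppose that:*

1. *each $y_jM_j$ has weight greater than $1$, when $s$ has weight $1/\kappa$ and $y_i$ has weight $1/(k_i+1)$;*
2. *$\kappa<\tau_1<\dots<\tau_\nu$.*

*Then the origin satisfies $\mathbf A_1$ for (5), and $\Lambda^*=\emptyset$. There is a trajectory with $s\sim\kappa r$ and $y_j\sim s^{\beta_j}$. Its ramification index is the least common denominator of the $\beta_j$.*

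*Proof.* Let $\rho=|s|^\kappa+\sum_jy_j^{k_j+1}$. By the first assumption, $y_jM_j=o(\rho)$ at the origin. Therefore

$$h=s^\kappa-\sum_j\frac{y_j^{k_j+1}}{k_j+1}+o(\rho),\qquad y^T\nabla_yh=-\sum_jy_j^{k_j+1}+o(\rho).\tag{9}$$

The first relation gives (a). If both left-hand sides vanish, then $\rho=o(\rho)$, which gives (b). Also $\nabla h(0)=0$.

Let $N$ be the least common denominator of the $\beta_j$. Substituting $s=t^N$ and $y_j=s^{\beta_j}v_j$ gives

$$h=s^\kappa+\sum_js^{\tau_j}\psi_j(v_1,\dots,v_j),\qquad\psi_j=v_jM_j(1,v)-\frac{v_j^{k_j+1}}{k_j+1}.$$

By the second assumption, $s^{-\tau_j}\partial h/\partial v_j$ is a polynomial in $(t,v)$, equal to $M_j(1,v)-v_j^{k_j}$ at $t=0$. These polynomials vanish at $t=0$, $v=(1,\dots,1)$. Their Jacobian in $v$ is triangular there, with diagonal entries $-k_j$. So $\nabla_vh=0$ has a locally unique analytic solution $v(t)$ with $v(0)=(1,\dots,1)$.

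At $v(t)$, the entry $(i,j)$ of $\nabla_v^2h$ is $O(s^{\max(\tau_i,\tau_j)})$. After dividing it by $s^{(\tau_i+\tau_j)/2}$, we obtain a matrix that tends to $-\mathrm{diag}(k_j)$. Hence $\nabla^2_vh$ is negative definite for small $s>0$.

The value of $h$ at $v(t)$ is $p(s)=s^\kappa A(t)$, with $A$ analytic and $A(0)=1$. The point is stationary for $\phi$ when

$$r=p/p'=t^NB(t),\qquad B\text{ analytic},\quad B(0)=1/\kappa .$$

Thus $t$ is an analytic function of $r^{1/N}$, and $s\sim\kappa r$. In the coordinates $(s,v)$, the $v$-block of the Hessian of $\phi$ is positive definite. Its Schur complement is $-r(\log p)''\sim r\kappa/s^2>0$.

We have obtained a trajectory that is a power series in $r^{1/N}$. No smaller index is possible, since $y_j\sim(\kappa r)^{\beta_j}$. □

### 2.3. Smoothness of $x(r)$ near $r=0$

We can now state the main result.

**Theorem 2.1.** *In each statement below the objective is linear, the trajectory is differentiable, $x^*$ is a strict local solution, and $\Lambda^*=\emptyset$.*

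**(i)** *Let $\omega>0$ be nondecreasing on $]0,1]$, with $\omega(0^+)=0$. Some $\mathcal C^\infty$ program in six variables has an admissible trajectory with $|x'(r)-x'(0)|/\omega(r)\to\infty$.*

**(ii)** *Every semianalytic half-branch in $\mathbb R^n$, $n\ge2$, is, near its endpoint, the image of an admissible trajectory of an analytic program. The program can be taken polynomial if the half-branch is semialgebraic.*

**(iii)** *Let $n\ge2$ and $\delta\ge4n+24$. Some polynomial program in $\mathbb R^n$ of total degree at most $\delta$ has an admissible trajectory with*

$$1/\alpha\ge(\delta/4-6)^{n-1}.$$

**(iv)** *Let $n\ge3$, and let $\delta\ge2n$ be even. Some program in $\mathbb R^n$ with one polynomial constraint of degree $\delta$ has a trajectory with*

$$1/\alpha=(\delta-1)(\delta-3)\cdots(\delta-2n+3).$$

*In (ii) and (iii), $K=\emptyset$. With one more variable and one more linear constraint, the same arcs are projections of admissible trajectories with $K^d\neq\emptyset$. Admissibility is not claimed in (iv).*

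*Proof.* (i) Choose $\tilde\omega\ge\sqrt\omega$, smooth on $]0,1]$ and tending to $0$ at $0$. Apply Lemma 2.2 with $\gamma'=1+\tilde\omega$. Then $y_1'(r)-y_1'(0)=16\,\tilde\omega(16r)\ge16\sqrt{\omega(r)}$.

(ii) Put the endpoint at the origin and the tangent half-line on the positive $s$-axis. The half-branch becomes $y=\gamma(s)$, where $\gamma$ is a vector of Puiseux series and $\gamma(s)=o(s)$. Apply Lemmas 2.4 and 2.3.

(iii) Let $k$ be the largest odd integer with $4k+16\le\delta$. Then $k>\delta/4-6\ge n$. Lemmas 2.5 and 2.3 give an admissible trajectory of (5) with $s=\theta r$ and $y_j=(\theta r)^{1+k^{-j}}$. Its Hölder exponent is $k^{-(n-1)}$.

In (ii) and (iii), using (6) in place of (5) gives the variant with $K^d\ne\emptyset$.

(iv) In (8), take

$$k_j=\delta-1-2(\nu-j),\qquad\kappa=k_1+2,\qquad M_1=s^{k_1+1},\qquad M_j=s^{k_j-1}y_{j-1}\quad(j\ge2).$$

Then $\deg h=\delta$. The monomial $y_jM_j$ has degree $d_j$, where $d_1=\kappa$ and $d_j=k_j+1$ for $j\ge2$. Each of its variables has weight at least $1/d_j$, and one has a larger weight. This is the first assumption of Lemma 2.6.

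Put $b_0=1$ and $b_j=1/(k_1\cdots k_j)$. Then $\beta_j=1+b_j$ and $\tau_j=k_j+1+b_{j-1}+b_j$. The second assumption follows from

$$\tau_1=\kappa+b_1,\qquad\tau_{j+1}-\tau_j=2+b_{j+1}-b_{j-1}>0 .$$

Since all $\beta_j>1$, the trajectory is differentiable. Its index is $N=k_1\cdots k_\nu$, and $y_\nu\sim(\kappa r)^{1+1/N}$. Hence $\alpha=1/N$. □

**Remark 2.2.** In (iv), no other trajectory ends at the origin. With $u_j=y_j/s$, $u_0=s$ and $u_{\nu+1}=0$, the equations $\nabla_yh=0$ read

$$u_j^{k_j}=u_{j-1}+s^2u_{j+1}.$$

As $k_j\ge3$, they force $u$ to be bounded, and then $u_j\sim s^{b_j}$ by induction. The local uniqueness in the proof of Lemma 2.6 applies.

Also, (9) gives $y_j=O(s^{\kappa/\delta})$ on the feasible set near the origin. So quadratic growth holds as soon as $\delta\ge4n-10$.

**Remark 2.3.** In (iii), the obstruction lies in the feasible set. By the last assertion of Lemma 2.5, the derivative of any feasible $\mathcal C^1$ curve leaving the origin with nonzero velocity has Hölder exponent at most $k^{-(n-1)}$. Changing the barrier, its weights or the description of the set cannot produce a smoother curve of this kind.

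**Corollary 2.1.** *Fix $n\ge2$. Let $\alpha(n,\delta)$ be the least Hölder exponent of a differentiable trajectory, over polynomial programs in $\mathbb R^n$ with a linear objective and total degree at most $\delta$. Then*

$$\lim_{\delta\to\infty}\delta^{\,n-1}\alpha(n,\delta)=1 .$$

*The limit is unchanged if $x^*$ must be a strict local solution with $\Lambda^*=\emptyset$.*

*Proof.* Theorem 1.2 gives $1/\alpha\le(\delta-2)(\delta-1)^{n-2}$. For $n\ge3$, apply Theorem 2.1(iv) with whichever of $\delta$ and $\delta-1$ is even. For $n=2$, take in (8) any odd $k_1$, with $\kappa=k_1+2$ and $M_1=s^{k_1+1}$. The same verification gives degree $k_1+2$ and $1/\alpha=k_1$. □

The same construction gives the size of the reparametrization exponent of [2] for linear objectives, for trajectories in our sense.

**Corollary 2.2.** *Let $n\ge3$, and let $\delta\ge6$ be even. Over polynomial programs in $\mathbb R^n$ with a linear objective and total degree at most $\delta$, the largest ramification index of a trajectory is exactly $(\delta-1)^{n-1}$. Among differentiable trajectories, it lies between*

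$$(\delta-3)(\delta-1)^{n-2}\quad\text{and}\quad(\delta-2)(\delta-1)^{n-2}.$$

*Proof.* The upper bounds are Theorem 1.2. For the lower bounds, put $k=\delta-1$ and apply Lemma 2.6 twice.

First take $\kappa=3$, all $k_j=k$, $M_1=s^4$, and $M_j=s^4y_{j-1}$ for $j\ge2$. Then $\beta_j=4(k^{-1}+\dots+k^{-j})$. Both assumptions are immediate. As $k$ is odd, the index is $k^{n-1}$.

Next take $\kappa=k$, $k_1=k-2$, $k_j=k$ for $j\ge2$, and

$$M_1=s^{k-1},\qquad M_2=s^{k-1}y_1,\qquad M_j=s^{k-2}y_1y_{j-1}\quad(j\ge3).$$

The weights are checked as in Theorem 2.1(iv). With $b=1/(k-2)$, we find

$$\beta_1=1+b,\qquad\beta_j=1+b\,(k^{-1}+\dots+k^{-(j-1)})\quad(j\ge2).$$

So $\kappa<\tau_1=\kappa+b\le\delta<\tau_2<\dots<\tau_\nu$. The trajectory is differentiable, with index $(k-2)k^{n-2}$. □

We end with the question raised in [4] about $\mathbf H_7$. In its matrix form, the hypothesis cannot be removed. Differentiability is lost if a single block is allowed to grow like an arbitrarily small power of $1/r$.

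**Corollary 2.3.** *Let $\beta\in\,]1/2,1[$ be rational. Some polynomial program in three variables, with $\Lambda^*=\emptyset$ and $K^d\ne\emptyset$, has a trajectory that satisfies $\mathbf A_1$–$\mathbf A_5$, except that $G_{43}$ grows like $r^{\beta-1}$. This trajectory is not differentiable.*

*Proof.* Apply Lemmas 2.4 and 2.3 to (6), with $\nu=1$ and $\gamma(s)=s^\beta$. Then $y(r)\sim(2\theta r)^\beta$. □

## 3. Conclusion

At a regular solution, smoother data give a smoother trajectory. Without multipliers, and under the matrix form of the hypotheses of [4], one continuous derivative is all that $\mathcal C^\infty$ data guarantee. Analytic data give a positive Hölder exponent but impose no further restriction on the semianalytic arc that is followed. For polynomial data and a linear objective, the worst exponent among differentiable trajectories is asymptotic to $\delta^{-(n-1)}$ in fixed dimension.

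This limits extrapolation in $r$. In Theorem 2.1(iii), one coordinate equals $(\theta r)^{1+\alpha}$. Its Taylor polynomial of any order $q$ at $r$, evaluated at $0$, is $(-1)^q\binom{\alpha}{q}(\theta r)^{1+\alpha}$. Raising the order therefore never reduces the error in predicting $x^*$ below order $r^{1+\alpha}$.

We have not determined the leading constant within the admissible class. There, with $K=\emptyset$ allowed, our bounds differ asymptotically by the factor $4^{n-1}$.

## Appendix A1: Proofs of the lemmas of Section 2.2.2

*Proof of Lemma 2.4.* Let $\mathcal A$ be the ring of convergent real power series in $s$, or $\mathbb R[s]$ in the algebraic case. Let $\mathbb F$ be its field of fractions. In this proof, a prime denotes the derivative in $y_j$.

Each $\gamma_j$ is algebraic over $\mathbb F$. Let $\chi_j\in\mathcal A[y_j]$ be its minimal polynomial, scaled so that $\chi_j(0,\cdot)\not\equiv0$. Then $\chi_j(0,0)=0$. Since $\chi_j$ is separable, there are $b_j,c_j\in\mathbb F[y_j]$ with $b_j\chi_j'+c_j\chi_j=1$. Put $\ell_j=b_j\chi_j$, so that

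$$b_j\chi_j'=1-c_j\chi_j,\qquad\ell_j'=1+(b_j'-c_j)\chi_j.\tag{10}$$

Let $s^qa_0(s)$, with $a_0\in\mathcal A$ and $a_0(0)\ne0$, be a common denominator of the coefficients of all $b_j$ and $c_j$. Put $\theta=4q+3$ and

$$h=a_0^2\Big(s^\theta-s^{\theta-1}\sum_j\ell_j^2\Big)-\sum_j\chi_j^4\ \in\ \mathcal A[y].$$

(a) For small $s<0$, we have $h\le a_0^2s^\theta<0$. Since $\theta-1>2q$, we also have $h(0,y)=-\sum_j\chi_j(0,y_j)^4$. Near $y=0$, this vanishes only at $y=0$.

(c) On the arc, $\chi_j=\ell_j=0$, and $\ell_j'=1$ by (10). Hence $\ell_j$ agrees with $y_j-\gamma_j(s)$ up to first order, and (c) holds with $p=a_0^2s^\theta$.

(b) Suppose that $h=0$ at a point near the origin with $s>0$. Then $\chi_j=O(s^{\theta/4})$, while $b_j'$ and $c_j$ are $O(s^{-q})$. By (10), $b_j\chi_j'$ and $\ell_j'$ are close to $1$. In particular $b_j\ne0$. Now

$$-b_j\frac{\partial h}{\partial y_j}=\chi_j\Big(2a_0^2s^{\theta-1}b_j^2\ell_j'+4\chi_j^2\,b_j\chi_j'\Big),$$

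and the bracket is positive. So $\nabla_yh=0$ would force all $\chi_j=0$. This gives $h=p>0$, a contradiction. □

*Proof of Lemma 2.5.* Put $u_0=s$, and for $1\le j\le\nu$ put $u_j=y_j/s$ and $w_j=u_j^k/u_{j-1}-1$. Where $s$ and the $u_j$ are positive, $(s,w)$ is a system of coordinates. The arc is $w=0$, and

$$u_j=s^{k^{-j}}\prod_{i\le j}(1+w_i)^{k^{i-j-1}}.\tag{11}$$

It follows that $V=(u_0u_1\cdots u_{\nu-1})^2$ equals $s^\sigma W(w)$, where $W=\prod_i(1+w_i)^{c_i}$, $\sigma\ge2$ and $c_i\ge0$. The second order Taylor polynomial of $1/W$ is

$$T(w)=1-c^Tw+\tfrac12(c^Tw)^2+\tfrac12\sum_ic_iw_i^2,$$

and $T\ge1/2$ on $\mathbb R^\nu$. Define

$$\ell_j=u_j\sum_{i\le j}k^{i-j-1}w_i,\qquad R=V\big(T(w)-s|\ell|^2\big),\qquad S=\sum_j(u_j^k-u_{j-1})^2 .$$

The factor $V$ clears all denominators, so $R$ is a polynomial in $s$ and $u=(u_1,\dots,u_\nu)$. Its degree is at most $3$ in $s$, and at most $2k+2\nu\le4k$ in $u$. Put

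$$h=s^{4k}\big(s^{13}R-S^2\big).$$

Each monomial $s^au^b$ of the bracket has $a\le16$ and $|b|\le4k$. It contributes $s^{4k+a-|b|}y^b$ to $h$. Hence $h$ is a polynomial in $(s,y)$ of degree at most $4k+16$.

(a) We have $h(0,y)=-(\sum_jy_j^{2k})^2$. For $s<0$, we have $R\ge V/2\ge0$, first where all $u_j\ne0$ and then everywhere by continuity. If $S=0$, all $u_j$ are nonzero and $V>0$. Thus $h<0$ for $s<0$.

(c) Near the arc, with $\theta=4k+13+\sigma$,

$$h=s^\theta\big(1+\zeta(w)-sW|\ell|^2\big)-s^{4k}S^2,\qquad\zeta=WT-1=O(|w|^3).\tag{12}$$

By (11), $\ell_j$ agrees up to first order with $u_j-s^{k^{-j}}=(y_j-\gamma_j(s))/s$. Moreover, $S^2$ vanishes to fourth order on the arc. This gives (c) with $p=s^\theta$.

(b) Below, $C$ and $c_0$ denote positive constants independent of $s$. Suppose that $h\ge0$ and $s>0$ is small. Then

$$S^2\le Cs^{13}(1+|u|)^{4k}.$$

Since $S\ge c_0|u|^{2k}$ for large $|u|$, the vector $u$ is bounded. Therefore $u_j^k-u_{j-1}=O(s^{13/4})$. As $k$ is odd, induction gives $u_j\ge s$ for all $j$, and so

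$$w=O(s^{9/4}).$$

Together with (11), this proves the last assertion of the lemma.

If $w=0$, then $h>0$. Suppose $w\ne0$, and let $\mathcal E=\sum_iw_i\,\partial/\partial w_i$, with $s$ fixed.

Both $W|\ell|^2$ and $S=\sum_ju_{j-1}^2w_j^2$ are sums of terms $s^aA(w)\,l(w)^2$, where $l$ is linear, $A$ is analytic and $A(0)=1$. The operator $\mathcal E$ multiplies such a term by $2+O(|w|)$. In $W|\ell|^2$ the linear forms are independent, and the exponents $a=2k^{-j}$ are less than $1$. Consequently

$$\mathcal E(W|\ell|^2)\ge c_0s|w|^2,\qquad\mathcal E(S^2)\ge0,\qquad\mathcal E\zeta=O(|w|^3).$$

By (12),

$$\mathcal Eh\le s^\theta|w|^2\big(C|w|-c_0s^2\big)<0,$$

because $w=O(s^{9/4})$. Hence $\nabla_yh\ne0$. □

## Appendix A2: a worked example

Take $\nu=1$ and $k=3$ in Lemma 2.5. Then $V=s^2$ and $T=1$, and program (6) becomes

$$\min s\quad\text{s.t.}\quad 0\le z\le s^{27}-\tfrac19s^{18}y^2(y^3-s^4)^2-(y^3-s^4)^4 .$$

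The origin is the only solution. The two constraint gradients there are opposite and orthogonal to $e$, so $\Lambda^*=\emptyset$. The trajectory and its multipliers are

$$s=54r,\qquad y=s^{4/3},\qquad z=\tfrac12s^{27},\qquad\lambda_1=\lambda_2=\frac1{27s^{26}} .$$

We have $r\lambda_i'/\lambda_i=-26$ and $\lambda_1\nabla g_1+\lambda_2\nabla g_2=-e$, so the origin is a linear weak regular point. Formula (7) gives

$$rG_{33}\to-\tfrac{13}{27},\qquad G_{43}=\tfrac8{81}s^{1/3}\to0,\qquad G_{44}=\tfrac2{27},\qquad U=1 .$$

The matrix of Lemma 2.13 of [4] is therefore

$$\begin{pmatrix}G^*_{33}+U^*U^{*T}&0\\ G^*_{43}&G^*_{44}\end{pmatrix}=\begin{pmatrix}14/27&0\\0&2/27\end{pmatrix},$$

which is positive definite. The trajectory is differentiable, in agreement with Theorem 0.2, while $y''(r)$ grows like $r^{-2/3}$.
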